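# Varying the prox-coefficient during the null-steps of bundle methods

Claude

*Autonomous unpublished manuscript*

We study how much the prox-coefficient of a bundle method may vary during null-steps. For bounded coefficients, Lipschitz convex functions and arbitrary admissible models, we characterize the sequences that guarantee a descent step at a nonoptimal center. For the two-piece model, with descent parameter $m$ and a divergent series of coefficients, the coefficient may exceed its running minimum by the factor $2/(1+m)$, and this factor is sharp. If the linearization at the center is kept as a third piece, arbitrarily small oscillations can make the method cycle.

*AMS Subject Classification:* 65K05, 90C25.

*Key words:* Nondifferentiable optimization, bundle algorithms, null-steps, aggregation, cycling.

## Introduction

Between two descent steps, a bundle method keeps its prox-center fixed and refines a model of the objective by null-steps. Proofs that this process ends customarily require the prox-coefficient $t$ to be constant or nonincreasing meanwhile. Correa and Lemaréchal [1] freeze it, and observe after their Theorem 4.4 that updating it would make the analysis harder. We ask whether it would also make the theorem false: *how much may $t$ vary during null-steps?*

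Say that the method *stalls* if it makes null-steps forever at a nonoptimal center, and let $m\in\,]0,1[$ be the parameter of the descent test. The answer depends on the model.

(i) Allow all the models of [1]. A bounded sequence $\{t_k\}$ excludes stalling on Lipschitz convex functions if and only if it has arbitrarily long stretches on which it is arbitrarily close to being nondecreasing (Theorem 2.2).

(ii) Take the minimal model, made of the aggregate and the latest cut, and a continuous convex function. Stalling is impossible if $\sum t_k=+\infty$ and $t_k$ never exceeds $2/(1+m)$ times an earlier coefficient (Theorem 3.1). For any larger factor, the method cycles on a polyhedral function of three variables (Theorem 4.2).

(iii) Add the linearization at the center to the minimal model. Cycling is then possible with two values of $t$ whose ratio is arbitrarily close to 1 (Theorem 4.3). In contrast, the full cutting-plane model tolerates any variation within a compact interval of $]0,+\infty[$ (Proposition 3.2).

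Thus a richer bundle can turn a convergent method into a cycling one.

The standard result for a varying coefficient is [3, Theorem XV.3.2.4]: in finite dimension there is no stalling if $\{t_k\}$ is nonincreasing and $\sum t_k^2/t_{k-1}=+\infty$. The condition in (i) is strictly weaker; for the minimal model, so is the condition in (ii). Monotonicity during null-steps is also imposed in [6], in the complexity theory of [2, Assumption A], and in the adaptive methods of [9], while [8] keeps $t$ fixed. Methods for inexact oracles increase $t$ to attenuate noise, with safeguards against indefinite oscillation [10]. We know of no earlier necessary and sufficient condition, sharp tolerance or cycling example of the above kind. Our estimates start from the classical device of combining the aggregate with the new cut [12, 5, 7].

## 1. Basic results

Let $X$ be a Hilbert space and $f:X\to\mathbb R$ a continuous convex function. Such a function is locally Lipschitz and subdifferentiable everywhere [11]. The prox-center $x$ is fixed. We consider the null-steps of [1, Algorithm 4.1], with a free coefficient; all models $\varphi^k$ are convex and continuous.

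**Algorithm 1.1.** Start with $k=1$ and a model $\varphi^1\le f$.

*Step 1.* Choose $t_k>0$ and compute
$$y^k:=\operatorname{argmin}\Big\{\varphi^k(y)+\frac1{2t_k}\|y-x\|^2\Big\},\qquad \gamma^k:=\frac{x-y^k}{t_k}\in\partial\varphi^k(y^k).$$
Define the *aggregate* $l^k:=\varphi^k(y^k)+\langle\gamma^k,\cdot-y^k\rangle$ and set $\delta_k:=f(x)-\varphi^k(y^k)$.

*Step 2.* Obtain $g^k\in\partial f(y^k)$ and define the *cut* $c^k:=f(y^k)+\langle g^k,\cdot-y^k\rangle$. Stop (descent step) if
$$f(x)-f(y^k)\ge m\delta_k. \tag{1.1}$$

*Step 3* (null-step). Choose a model satisfying
$$\max\{l^k,c^k\}\le\varphi^{k+1}\le f, \tag{1.2}$$
increase $k$ by 1 and return to Step 1.

A run *stalls* if it never stops although $x$ does not minimize $f$. The *minimal model* is $\varphi^{k+1}=\max\{l^k,c^k\}$. Our sufficient conditions bear only on the sequence $\{t_k\}$ actually used, which may therefore be chosen on line.

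Write
$$l^k=f(x)-\varepsilon_k+\langle\gamma^k,\cdot-x\rangle,\qquad c^k=f(x)-e_k+\langle g^k,\cdot-x\rangle .$$
Then $\varepsilon_k\ge0$, $e_k\ge0$ and $\delta_k=\varepsilon_k+t_k\|\gamma^k\|^2$. For any affine function $l=f(x)-\varepsilon+\langle\gamma,\cdot-x\rangle$, set
$$w_t(l):=\frac\varepsilon t+\frac12\|\gamma\|^2,\qquad\text{and let}\quad W_k:=w_{t_k}(l^k)\le\frac{\delta_k}{t_k}.$$

**Lemma 1.2.** (i) *If an affine $l\le\varphi^k$ agrees with $\varphi^k$ at $y=x-t_k\nabla l$, then $y^k=y$ and $l^k=l$.*

(ii) *The aggregate $l^k$ minimizes $w_{t_k}$ among the affine minorants of $\varphi^k$.*

(iii) *For all $z\in X$, $\ f(x)-f(z)\le t_kW_k+\sqrt{2W_k}\,\|z-x\|$.*

**Proof.** In (i), $(x-y)/t_k\in\partial\varphi^k(y)$, which characterizes $y^k$. For (ii), the minimum of $l+\|\cdot-x\|^2/(2t_k)$ is $f(x)-t_kw_{t_k}(l)$. If $l\le\varphi^k$, this is at most the optimal value in Step 1, with equality for $l=l^k$. Finally, (iii) follows from $l^k(z)\le f(z)$. □

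Now set
$$d^k:=g^k-\gamma^k,\qquad A_k(t):=\frac{\varepsilon_k-e_k}{t}-\langle\gamma^k,d^k\rangle .$$
Expanding the square gives
$$w_t\big((1-\alpha)l^k+\alpha c^k\big)=w_t(l^k)-\alpha A_k(t)+\tfrac12\alpha^2\|d^k\|^2. \tag{1.3}$$
Moreover $t_kA_k(t_k)=c^k(y^k)-l^k(y^k)$. At a null-step, (1.1) fails and therefore
$$t_kA_k(t_k)=f(y^k)-f(x)+\delta_k>(1-m)\delta_k. \tag{1.4}$$
We also note that, if $g^k$, $\gamma^k$ and some $g\in\partial f(x)$ have norm at most $L$, then
$$e_k\le\langle g^k-g,y^k-x\rangle\le2L^2t_k. \tag{1.5}$$

## 2. Arbitrary models

For a constant coefficient, the next estimate is the known $O(1/N)$ bound on null-steps, see [7, 2]. It turns out to survive arbitrary increases of $t$, as well as slow decreases.

**Proposition 2.1.** *Let $f$ be $L$-Lipschitz, $0\le\kappa\le\frac12$ and $N\ge1$. Suppose that, for $j=k,\dots,k+N$, iteration $j$ is a null-step and $t_j\le(1+\kappa)t_{j+1}$. Then*
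$$W_{k+N+1}\le\frac{8L^2}{(1-m)^2}\Big(\kappa+\frac1N\Big).$$

**Proof.** Every affine minorant of $f$ has slope of norm at most $L$. For $\alpha\in[0,1]$, the function $l=(1-\alpha)l^j+\alpha c^j$ minorizes $\varphi^{j+1}$, and $l(x)\le f(x)$. By Lemma 1.2(ii),
$$W_{j+1}\le w_{t_{j+1}}(l)\le(1+\kappa)\,w_{t_j}(l).$$
With $\alpha=1$ and (1.5), this gives $W_{j+1}\le\frac32(2L^2+\frac12L^2)\le4L^2$.

For $j>k$ we may therefore take $\alpha=(1-m)W_j/(4L^2)$. Set $C:=(1-m)^2/(8L^2)$. From (1.3) and (1.4),
$$W_{j+1}\le(1+\kappa)\big[W_j-\alpha(1-m)W_j+2\alpha^2L^2\big]=(1+\kappa)W_j(1-CW_j).$$
We may assume $W_{k+N+1}>0$. Then $1/W_{j+1}\ge(1/W_j+C)/(1+\kappa)$ for $k<j\le k+N$, so that
$$\frac1{W_{k+N+1}}\ge C\sum_{i=1}^N(1+\kappa)^{-i}\ge\frac{CN}{1+N\kappa}.\qquad\square$$

The resulting sufficient condition is also necessary, and a single family of functions on $\mathbb R^2$ shows it:
$$f_M(\xi,\eta):=\max\big\{-1,\ \max\{\xi,2\xi\}+M|\eta|\big\},\qquad M>0.$$

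**Theorem 2.2.** *Let $\{t_k\}$ be a bounded positive sequence, and allow all models satisfying (1.2). The following statements are equivalent:*

(i) *no run with these coefficients stalls on a Lipschitz convex function;*

(ii) *no run with these coefficients stalls on a function $f_M$ at $x=0$;*

(iii) *for every $\kappa>0$ and every $N$, there is $k$ such that*
$$t_j\le(1+\kappa)t_{j+1}\quad\text{for } j=k,\dots,k+N. \tag{2.1}$$

**Proof.** Assume (iii). If a run on a Lipschitz function never stops, then $\inf W_k=0$ by Proposition 2.1, and $x$ is optimal by Lemma 1.2(iii). Thus (iii) implies (i), which obviously implies (ii).

Suppose now that (2.1) fails for some $\kappa$ and $N$ and for all $k$. Starting from $k_0=0$, we can select indices $k_1<k_2<\cdots$ with
$$2\le k_{i+1}-k_i\le N+2,\qquad t_{k_i}>(1+\kappa)t_{k_i+1}\quad(i\ge1).$$
Choose $\beta\in\,]0,1[$ with $(1+\kappa)(2-\beta)>2$. For $\sigma>0$ small enough, we have $2N\sigma^2\le1$, and the number $E:=(2\beta+2\sigma^2)/(1+\kappa)$ satisfies
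$$E+2\sigma^2\le(2-\beta)(\beta-2N\sigma^2). \tag{2.2}$$
Define, for $k\ge1$,
$$(p_k,E_k):=\begin{cases}\big(2-2\sigma^2(k-k_i-1),\ 0\big)&\text{if }k_i<k<k_{i+1},\\ (2-\beta,\ E)&\text{if }k=k_i .\end{cases}$$
Then $1\le p_k\le2$, and we claim that
$$E_{k+1}+p_{k+1}(p_{k+1}-p_k)+2\sigma^2\le\frac{t_k}{t_{k+1}}E_k. \tag{2.3}$$
If neither $k$ nor $k+1$ is selected, the left side is $2\sigma^2(1-p_{k+1})\le0$. If $k+1$ is selected, use (2.2) and $p_k\ge2-2N\sigma^2$. If $k$ is selected, the left side is $2\beta+2\sigma^2=(1+\kappa)E$. The claim is proved.

Take $f=f_M$ with $M\sigma\ge E+4+\sigma^2$, and set
$$v^k:=(p_k,(-1)^k\sigma),\qquad \lambda^k:=\langle v^k,\cdot\rangle-t_kE_k\le f .$$
We use the models $\varphi^1=\lambda^1$ and $\varphi^{k+1}=\max\{l^k,c^k,\lambda^{k+1}\}$, and show by induction that $l^k=\lambda^k$ and $y^k=-t_kv^k$. This is clear for $k=1$.

If it holds for $k$, then $f(y^k)=t_k(M\sigma-p_k)>0=f(0)$. So a null-step is made, with $c^k(\xi,\eta)=\xi-(-1)^kM\eta$. At the point $y=-t_{k+1}v^{k+1}$, the inequality $\lambda^k(y)\le\lambda^{k+1}(y)$ is exactly (2.3). Furthermore
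$$c^k(y)=-t_{k+1}(p_{k+1}+M\sigma)\le-t_{k+1}(E_{k+1}+\|v^{k+1}\|^2)=\lambda^{k+1}(y).$$
Lemma 1.2(i) completes the induction. Since $\min f=-1<f(0)$, the run stalls. □

A nonincreasing sequence violating (iii) decays geometrically, so (iii) is weaker than the classical condition. It also holds for $t_k=1/k^2$, and for any bounded sequence that is frozen from time to time, for longer and longer periods. On the other hand, a periodic sequence satisfies (iii) only if it is constant.

**Remark 2.3.** In infinite dimension, mere continuity of $f$ does not suffice for arbitrary models, even with $t_k\equiv1$. Let $v,v_1,v_2,\dots$ be orthonormal. Let the points $u^k$ run along the quarter circles from $v_i$ to $v_{i+1}$, the $i$th being divided into $2^{i+1}$ equal arcs. Then $u^k\to0$ weakly, and $\Delta_k:=\|u^{k+1}-u^k\|$ satisfies $\sum\Delta_k^2\le2$. Set
$$\lambda^k:=-\langle u^k,\cdot\rangle-3+\tfrac12\sum_{j<k}\Delta_j^2,\qquad \pi^k:=1+10\Delta_k^{-2}\big(\langle u^k,\cdot\rangle-1\big),$$
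$$f:=\max\big\{\|\cdot-v\|-1,\ \sup\nolimits_k\pi^k\big\}.$$
Since $\pi^k\to-\infty$ pointwise, the closed convex function $f$ is finite, hence continuous. One checks that $\lambda^k\le f$, $f(v)=-1$, $f(0)=0$ and $f(u^k)=\pi^k(u^k)=1$. Also
$$\pi^k(u^{k+1})=-4\le\lambda^k(u^{k+1})=\lambda^{k+1}(u^{k+1}).$$
By Lemma 1.2(i), the run with $x=0$, $\varphi^1=\lambda^1$, $c^k=\pi^k$ and $\varphi^{k+1}=\max\{\lambda^k,\pi^k,\lambda^{k+1}\}$ has $y^k=u^k$, and it stalls. Thus Proposition 4.3 and the first case of Theorem 4.4 in [1] need an assumption such as Lipschitz continuity on bounded sets, which their proof uses. We rely on neither.

## 3. The two extreme models

With the minimal model, oscillations of a definite size are harmless. The idea is to measure progress with a reference coefficient $T_k$, which in general is not the one used by the algorithm.

**Theorem 3.1.** *Let $f$ be convex and continuous, and use the minimal model. If*
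$$t_k\le\frac2{1+m}\,t_j\quad\text{whenever } j\le k,\qquad\text{and}\qquad\sum_{k=1}^\infty t_k=+\infty, \tag{3.1}$$
*then the run does not stall. In particular, $t_k$ may be chosen arbitrarily in any interval $[t,\,2t/(1+m)]$ with $t>0$.*

**Proof.** Assume for contradiction that the run stalls. Set
$$T_k:=\frac2{1+m}\min_{j\le k}t_j .$$
This sequence is nonincreasing, and $T_k\ge\max\{t_k,t_{k+1}\}$ by (3.1).

The aggregate $l^{k+1}$ is a convex combination of the pieces of $\varphi^{k+1}$ active at $y^{k+1}$, say $l^{k+1}=(1-\alpha_k)l^k+\alpha_kc^k$. By Lemma 1.2(ii), $\alpha_k$ minimizes (1.3) on $[0,1]$ for $t=t_{k+1}$. Consequently
$$\alpha_k^2\|d^k\|^2\le\alpha_kA_k(t_{k+1}), \tag{3.2}$$
$$\alpha_k=1\quad\text{or}\quad\alpha_k\|d^k\|^2\ge A_k(t_{k+1}). \tag{3.3}$$

Fix $g\in\partial f(x)$ and set $s_k:=A_k(t_k)-(1-m)\varepsilon_k/t_k$. From (1.4) and $f(y^k)-f(x)\ge-t_k\|g\|\,\|\gamma^k\|$, we obtain
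$$s_k>(1-m)\|\gamma^k\|^2,\qquad s_k\ge m\frac{\varepsilon_k}{t_k}-\|g\|\,\|\gamma^k\| .$$
If a subsequence of $\{s_k\}$ tended to 0, so would that of $\{W_k\}$. Since $\{t_k\}$ is bounded, $x$ would be optimal by Lemma 1.2(iii). Hence $s:=\inf s_k>0$, and
$$A_k(t_k)\ge A_k(t_k)-(1-m)\frac{\varepsilon_k}{t_k}\ge s\quad\text{for all }k. \tag{3.4}$$

*A decreasing quantity.* Let $D_k:=\varepsilon_k+\frac12T_k\|\gamma^k\|^2$. For $T\in\{T_k,T_{k+1}\}$, (1.3) and (3.2) give
$$D_k-D_{k+1}\ge T\big[w_T(l^k)-w_T(l^{k+1})\big]\ge\tfrac12T\alpha_k\big[2A_k(T)-A_k(t_{k+1})\big].$$
The last bracket equals
$$A_k(t_k)+(\varepsilon_k-e_k)\Big(\frac2T-\frac1{t_k}-\frac1{t_{k+1}}\Big). \tag{3.5}$$

- If $\varepsilon_k<e_k$, take $T=T_k$. The last factor in (3.5) is nonpositive, so (3.5) is at least $A_k(t_k)$.
- If $\varepsilon_k\ge e_k$, take $T=T_{k+1}$. Then $2/T\ge m/t_k+1/t_{k+1}$, so the last factor is at least $-(1-m)/t_k$. Since $0\le\varepsilon_k-e_k\le\varepsilon_k$, (3.5) is at least $s_k$.

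In both cases $T\ge t_{k+1}$, and (3.4) yields $D_k-D_{k+1}\ge\frac12s\,\alpha_kt_{k+1}$. Therefore
$$D_k\le D_1,\qquad\sum_{k=1}^\infty\alpha_kt_{k+1}<+\infty. \tag{3.6}$$

*The subgradients are bounded.* If $T_k\to0$, then $\|y^k-x\|^2\le2t_kD_1\to0$.

Otherwise $\{t_k\}$ is bounded away from 0. Then (3.6) shows that $\{\varepsilon_k\}$ and $\{\gamma^k\}$ are bounded and that $\sum\alpha_k<+\infty$. The identity $\alpha_ke_k=\varepsilon_{k+1}-\varepsilon_k+\alpha_k\varepsilon_k$ gives $\sum\alpha_ke_k<+\infty$. Choose $r>0$ such that $f\le f(x)+1$ on the closed ball of center $x$ and radius $r$. As $c^k\le f$, we have $r\|g^k\|\le e_k+1$. Hence $\sum\|\gamma^{k+1}-\gamma^k\|=\sum\alpha_k\|d^k\|<+\infty$, and $\{\gamma^k\}$ converges strongly.

In both cases the points $y^k=x-t_k\gamma^k$ lie in a compact set, on which $\partial f$ is bounded. Each $\gamma^k$ is a convex combination of $\gamma^1,g^1,\dots,g^{k-1}$. Thus some $L>0$ bounds the norms of $g$ and of all $g^k$ and $\gamma^k$, and (1.5) holds.

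*Conclusion.* Set $\kappa:=s/(4L^2)$ and $G:=\{k:\ t_k\le(1+\kappa)t_{k+1}\}$. For $k\in G$, write
$$A_k(t_{k+1})=A_k(t_k)+(\varepsilon_k-e_k)\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big).$$
The last factor lies between $-(1-m)/t_k$ and $\kappa/t_k$; the lower bound holds because $t_{k+1}\le2t_k/(1+m)\le t_k/m$. If $\varepsilon_k\ge e_k$, then $A_k(t_{k+1})\ge s$ by (3.4). If $\varepsilon_k<e_k$, then $A_k(t_{k+1})\ge s-2L^2\kappa=s/2$ by (1.5).

In view of (3.3), $\alpha_k\ge\min\{1,s/(8L^2)\}$ for $k\in G$. So $S:=\sum_{k\in G}t_{k+1}$ is finite by (3.6). For every $n$,
$$\sum_{k=1}^nt_k\le t_1+S+\frac1{1+\kappa}\sum_{k=1}^nt_k ,$$
which contradicts the divergence in (3.1). □

At the other extreme, no cut is ever discarded. The following adaptation of the compactness argument for cutting planes [4] is included for comparison.

**Proposition 3.2.** *Let $f$ be convex and continuous. If $\varphi^k\le\varphi^{k+1}$ for all $k$, and $\{t_k\}$ has a cluster point $t\in\,]0,+\infty[$, then the run does not stall.*

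**Proof.** Suppose the run never stops. Let $p^k$ minimize $\varphi^k+\|\cdot-x\|^2/(2t)$, with optimal value $V_k\le f(x)$. By strong convexity, $V_k\ge V_j+\|p^k-p^j\|^2/(2t)$ for $j\le k$. Hence $p^k$ converges strongly to some $p$.

With coefficient $t_k$, the prox-mapping of $\varphi^k$ sends $p^k+t_k(x-p^k)/t$ to $p^k$. Being nonexpansive, it gives $\|y^k-p^k\|\le|1-t_k/t|\,\|p^k-x\|$. Along a subsequence with $t_k\to t$, we therefore have $y^k\to p$, and $\{g^k\}$ is bounded.

For consecutive indices $j<k$ of this subsequence, $\varphi^k\ge c^j$, and (1.4) gives
$$0\le(1-m)\delta_k<f(y^k)-\varphi^k(y^k)\le f(y^k)-c^j(y^k)\to0 .$$
By Lemma 1.2(iii), $x$ is optimal. □

These results carry over to the complete bundle method. The second case of [1, Theorem 4.4] states that, if there are infinitely many descent steps and their coefficients form a divergent series, then the values of $f$ at the centers tend to $\inf f$. Its proof involves only the descent steps and the inequality $\varphi^k\le f$.

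For example, use the minimal model after null-steps, keep $t_k$ bounded away from 0, and never exceed $2/(1+m)$ times the smallest coefficient used at the current center. Then either some center is optimal, or the values at the centers tend to $\inf f$.

## 4. Cycling

The models used for necessity in Theorem 2.2 contain minorants that the oracle has not produced. In this section the algorithm works only with the answers of the oracle.

We take $x=0$ and number the iterations from $k=0$, with $\varphi^0$ the linearization of $f$ at $0$. Besides the minimal model, we consider
$$\varphi^{k+1}=\max\{\varphi^0,l^k,c^k\}, \tag{4.1}$$
one of the intermediate choices of [1, Remark 4.2]. The first lemma reduces the construction of a cycle to finitely many sign conditions.

**Lemma 4.1.** *Let $t_k>0$, $a_k\ge0$, $z^k\in\mathbb R^d$ and affine functions $h^k$ be given for $k\ge1$, all periodic with period $K$. Set $u^k:=t_kz^k$ and $t_0:=t_K$. Let $h^*$ be affine with $\mu:=h^*(0)>0$, and let $\nu>0$, $b\ge0$. Set $b_k:=b$ if $K$ divides $k$, and $b_k:=0$ otherwise. Denote by $\mathcal H$ the family $h^1,\dots,h^K,h^*,-\nu h^*$, and assume for all $k\ge1$:*

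(a) $z^{k+1}=z^k-a_k\nabla h^k-b_k\nabla h^*$, *and* $\sum_{j=1}^Ka_jh^j(0)+b\mu=0$;

(b) $h^k(u^{k+1})\le0$, *with equality if $a_k>0$; and* $h^*(u^1)=0$;

(c) *$h^k$ is the only largest member of $\mathcal H$ at $u^k$, and $h^*$ is the only largest member at $0$; moreover $h^k(u^k)>(1-m)\mu$ and $h^1(u^1)<\mu$;*

(d) $\nu\|\nabla h^*\|^2>-\langle\nabla h^k,\nabla h^*\rangle$.

*Then there is a polyhedral convex $f\ge0$, differentiable at $0$ and at all trial points, on which the algorithm stalls with $y^k=u^k$ for all $k\ge1$:*

(i) *with the minimal model, if $b=0$;*

(ii) *with the model (4.1), if $h^*(u^k)<0$ for $k=2,\dots,K$.*

**Proof.** Define
$$\lambda^1:=-\langle z^1,\cdot\rangle,\qquad\lambda^{k+1}:=\lambda^k+a_kh^k+b_kh^* .$$
By (a), $\nabla\lambda^k=-z^k$ and $\{\lambda^k\}$ has period $K$. For a large number $M$, set
$$\pi^k:=\lambda^{k+1}+Mh^k,\qquad \pi^*:=\lambda^1+Mh^*,\qquad \pi^\flat:=\lambda^1-M\nu h^*,$$
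$$f:=\max\{0,\pi^*,\pi^\flat,\pi^1,\dots,\pi^K\}.$$
Only finitely many requirements on $M$ will appear. By (c), $\pi^*$ is the only active piece at $0$, and $\pi^k$ is the only active piece at $u^k$. Also $f(u^1)<f(0)=M\mu$, so $0$ is not optimal.

We have $\varphi^0=l^0=\pi^*$ and $y^0=-t_0(M\nabla h^*-z^1)$. At $y^0$, the piece built on $h\in\mathcal H$ has the value $-t_0M^2\langle\nabla h,\nabla h^*\rangle+O(M)$. Since $\nabla h^*\ne0$, (d) shows that $\pi^\flat$ is the only active piece there and that $f(y^0)>f(0)$. A null-step is made, and $\varphi^1=\max\{\pi^*,\pi^\flat\}$ under both rules. Now $\lambda^1$ is a convex combination of $\pi^*$ and $\pi^\flat$, and it agrees with both at $u^1$. By Lemma 1.2(i), $y^1=u^1$ and $l^1=\lambda^1$.

Assume that $y^k=u^k$ and $l^k=\lambda^k$. Then $c^k=\pi^k$ and, uniformly in $k$,
$$f(0)-f(y^k)=M\big(\mu-h^k(u^k)\big)+O(1),\qquad\delta_k=M\mu+O(1).$$
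By (c), the test (1.1) fails. Since $\lambda^{k+1}=\lambda^1$ whenever $b_k>0$, we can write
$$\lambda^{k+1}=\lambda^k+\frac{a_k}M(\pi^k-\lambda^{k+1})+\frac{b_k}M(\pi^*-\lambda^{k+1}).$$
So $\lambda^{k+1}$ is a convex combination of $\lambda^k$, $\pi^k$ and, if $b>0$, $\pi^*$. In both cases (i) and (ii), it minorizes $\varphi^{k+1}$.

At $u^{k+1}$, (b) gives $\pi^k\le\lambda^{k+1}=\lambda^k$. In case (ii), $\pi^*\le\lambda^{k+1}$ at this point as well: equality holds if $K$ divides $k$, and otherwise $h^*(u^{k+1})<0$ and $M$ is large. Thus $\lambda^{k+1}$ agrees with $\varphi^{k+1}$ at $u^{k+1}$, and Lemma 1.2(i) completes the induction. □

We can now show that the constant in Theorem 3.1 is the best possible. In the cycle below, the trial points zigzag along a valley while $t$ is small, and are pushed back by a steep wall when $t$ is large. Points of $\mathbb R^3$ are written $(\xi,\eta,\zeta)$.

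**Theorem 4.2.** *Let $m\in\,]0,1[$ and $\rho>2/(1+m)$, and let $(t_1,t_2,\dots)$ repeat the pattern $1,1,1,\rho,\rho$, with $t_0=\rho$. There is a nonnegative polyhedral convex function on $\mathbb R^3$ on which the algorithm with the minimal model stalls, in a cycle of period five.*

**Proof.** Choose $q\in\,]0,m[$ such that $\chi:=(1+q)\rho-2>0$, and then $\mu$ with $1<\mu<(1-q)/(1-m)$. For small $\theta>0$, define $R$, $\sigma>0$ and $\tau>0$ by
$$R=1+(1+q)\theta,\qquad\sigma^2=(1-q)\theta,\qquad\rho\tau^2=\theta\big[\chi-(1+q+q^2)\theta\big].$$
We take $\theta$ so small that $R<\min\{\mu,\rho\}$ and $(1+q)\theta<1-q$. Apply Lemma 4.1 with $b=0$, $h^*=\mu(1-\xi)+\Lambda\zeta$ and the following data; $B$, $\nu$ and $\Lambda$ will be chosen later.

| $k$ | $t_k$ | $z^k$ | $h^k$ | $a_k$ |
|---|---|---|---|---|
| 1 | $1$ | $(1,0,0)$ | $q(1+q\theta-\xi)+\sigma(\sigma-\eta)/\theta$ | $\theta$ |
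| 2 | $1$ | $(1+q\theta,\sigma,0)$ | $R-\xi+\sigma\eta/\theta$ | $\theta$ |
| 3 | $1$ | $(R,0,0)$ | $(1-q)\big(1-\eta/(\rho\tau)\big)$ | $\rho\tau^2/(1-q)$ |
| 4 | $\rho$ | $(R,\tau,0)$ | $B\big[(R-1)(\xi-\rho)+\tau\eta\big]$ | $1/B$ |
| 5 | $\rho$ | $(1,0,0)$ | $(\xi-R)/(\rho-R)$ | $0$ |

The recursion in (a) and condition (b) are read from the table. The definition of $\tau$ gives
$$\sum_{k=1}^5a_kh^k(0)=\theta(1+q^2\theta)+\theta R+\rho\tau^2-\rho(1+q)\theta=0 .$$

For (c), we compute the following values.

| | $h^1$ | $h^2$ | $h^3$ | $h^4$ | $h^5$ |
|---|---|---|---|---|---|
| $u^1$ | $1-q+q^2\theta$ | $(1+q)\theta$ | $1-q$ | $<0$ | $<0$ |
| $u^2$ | $0$ | $1-q+\theta$ | $<1-q$ | $<0$ | $<0$ |
| $u^3$ | $1-q-q\theta$ | $0$ | $1-q$ | $<0$ | $0$ |
| $u^5$ | $<1-q$ | $<0$ | $1-q$ | $0$ | $1$ |
| $0$ | $1+q^2\theta$ | $R$ | $1-q$ | $<0$ | $<0$ |

Only the sign of $h^4(u^2)$ needs an explanation. When $\theta\to0$,
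$$\frac{h^4(u^2)}{B\theta}\to-(\chi+1-q)+\sqrt{(1-q)\chi/\rho}<0 ,$$
and we fix $\theta$ accordingly.

At $u^4$, we have $h^4(u^4)=B\rho[(R-1)^2+\tau^2]$, while the other $h^k$ do not depend on $B$. For $B$ large, $h^4(u^4)$ exceeds their values and also exceeds 1. Thus $h^k(u^k)\ge1-q>(1-m)\mu$ for every $k$, and $h^1(u^1)<1<\mu$.

At each $u^k$ we have $\xi\ge1$ and $\zeta=0$, so $h^*(u^k)$ is nonpositive and does not depend on $\Lambda$. Choose $\nu>0$ so small that $-\nu h^*(u^k)<1-q$ for all $k$. Then (c) holds. Finally, the right side of (d) does not depend on $\Lambda$, so (d) holds for $\Lambda$ large. □

Since $2/(1+m)<2$, a rule that may halve and double $t$ at will is unsafe for the minimal model, whatever $m$ is. With one more piece in the model, no tolerance is left at all.

**Theorem 4.3.** *Let $m\in\,]0,1[$ and $\rho>1$, and let $(t_1,t_2,\dots)$ repeat the pattern $1,\rho,\rho$, with $t_0=\rho$. There is a nonnegative polyhedral convex function on $\mathbb R^3$ on which the algorithm with the model (4.1) stalls, in a cycle of period three.*

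**Proof.** Choose $r\in\,]1/\rho,1[$ and $\omega\in\,]1-m,1[$, and set
$$\sigma:=\sqrt{(1-r)(\rho r-1)},\qquad\nu_0:=\frac\omega{\rho r-1},\qquad B:=\frac{\nu_0(\rho-1)}{\rho(1-r)} .$$
Take $\Lambda$ with $\nu_0\Lambda^2\ge B$, and then $\nu$ with $\nu_0\Lambda^2/(1+\Lambda^2)<\nu<\nu_0$. Apply Lemma 4.1 with $b=1-r$, $h^*=1-\xi+\Lambda\zeta$ and the following data.

| $k$ | $t_k$ | $z^k$ | $h^k$ | $a_k$ |
|---|---|---|---|---|
| 1 | $1$ | $(1,\sigma,0)$ | $\omega\eta/\sigma$ | $\sigma^2/\omega$ |
| 2 | $\rho$ | $(1,0,0)$ | $B(\xi-\rho r)$ | $(1-r)/B$ |
| 3 | $\rho$ | $(r,0,0)$ | $\omega(1-\eta/\sigma)-\nu_0\Lambda\zeta$ | $\sigma^2/\omega$ |

We have
$$a_1h^1=\sigma\eta,\qquad a_2h^2=(1-r)(\xi-\rho r),\qquad a_3h^3+bh^*=\sigma^2-\sigma\eta+(1-r)(1-\xi).$$
These three functions have the gradients required in (a), and their sum is zero. The values needed for (b) and (c) are as follows.

| | $h^1$ | $h^2$ | $h^3$ | $h^*$ | $-\nu h^*$ |
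|---|---|---|---|---|---|
| $u^1$ | $\omega$ | $<0$ | $0$ | $0$ | $0$ |
| $u^2$ | $0$ | $\nu_0(\rho-1)$ | $\omega$ | $<0$ | $\nu(\rho-1)$ |
| $u^3$ | $0$ | $0$ | $\omega$ | $<0$ | $\nu(\rho r-1)$ |
| $0$ | $0$ | $<0$ | $\omega$ | $1$ | $-\nu$ |

Because $\nu(\rho r-1)<\omega<\nu_0(\rho-1)$ and $\nu<\nu_0$, conditions (b) and (c) hold, as does the assumption of case (ii). The right sides of (d) are $0$, $B$ and $\nu_0\Lambda^2$, all smaller than $\nu(1+\Lambda^2)$. □

To conclude, take $1<\rho\le2/(1+m)$ in Theorem 4.3, and keep the same function, starting point and coefficients. The minimal model finds a descent step by Theorem 3.1, and so does the full cutting-plane model by Proposition 3.2. The three-piece model (4.1) never does.

For the minimal model, we have determined the exact size of a safe interval of coefficients. We have not characterized the individual safe sequences, as Theorem 2.2 does for arbitrary models.

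## References

[1] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," *Mathematical Programming* 62 (1993) 261–275.

[2] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method," *SIAM Journal on Optimization* 33 (2023) 424–454.

[3] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II* (Springer, Berlin, 1993).

[4] J.E. Kelley, "The cutting plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics* 8 (1960) 703–712.

[5] K.C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Mathematical Programming* 27 (1983) 320–341.

[6] K.C. Kiwiel, "Proximity control in bundle methods for convex nondifferentiable minimization," *Mathematical Programming* 46 (1990) 105–122.

[7] K.C. Kiwiel, "Efficiency of proximal bundle methods," *Journal of Optimization Theory and Applications* 104 (2000) 589–603.

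[8] F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness," arXiv:2609.15806 (2026).

[9] R.D.C. Monteiro and H. Zhang, "Parameter-free proximal bundle methods with adaptive stepsizes for hybrid convex composite optimization problems," arXiv:2410.20751 (2024, revised 2026).

[10] W. de Oliveira, C. Sagastizábal and C. Lemaréchal, "Convex proximal bundle methods in depth: a unified analysis for inexact oracles," *Mathematical Programming* 148 (2014) 241–277.

[11] R.R. Phelps, *Convex Functions, Monotone Operators and Differentiability. Lecture Notes in Mathematics No. 1364* (Springer, Berlin, 1989).

[12] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Mathematical Programming Study* 3 (1975) 145–173.
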